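\documentclass[journal]{IEEEtran}
\usepackage{dsfont,amssymb,amsmath,amsthm,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathds{E}}
\newcommand{\Z}{\mathds{Z}}
\newcommand{\R}{\mathds{R}}
\newcommand{\one}{\mathds{1}}
\newcommand{\Hm}{\mathsf{H}}

\begin{document}
\title{Nested Lattice Codes for Memoryless Sources and Channels with Side Information: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the result of Sahebi and Pradhan that nested lattice codes achieve the Gelfand-Pinsker and Wyner-Ziv rates. Both rates follow from one lemma, whose proof consists of the law of large numbers, a union bound and the completion of a square. The channel and the source are memoryless with standard Borel alphabets, and the auxiliary variable has finite mutual information with the state or source seen by the encoder. The input cost and the distortion need only be measurable, and the fidelity criterion is the probability of excess distortion. The prime underlying the lattices is independent of the block length, except for sources with no reconstruction letter of finite expected distortion, where it may have to grow.
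\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{ested} lattices provide an algebraic way to bin a codebook \cite{ZSE}. The two basic uses of binning are channel coding with states known to the encoder (the Gelfand-Pinsker problem \cite{GP}) and lossy compression with side information known to the decoder (the Wyner-Ziv problem \cite{WZ,Wyner}).

In \cite{SP}, Sahebi and Pradhan showed that nested mod-$p$ lattice codes achieve the usual single-letter rates of both problems for continuous alphabets. Their argument rests on weak* typicality and on two large deviation estimates. Separate covering and packing analyses are made for each problem, and a weak convergence argument and a clipping argument take care of the cost. For source coding, the extension beyond discrete auxiliary variables and bounded distortion is omitted. Finite alphabets are treated in \cite{PP} with nested coset codes and in \cite{MM} with sparse matrices. In \cite{ShP}, continuous problems are reduced to finite ones by clipping and discretizing all the variables, under density and continuity assumptions.

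Several methods avoid joint typicality. In \cite{RR,Muramatsu,OSRB}, codes are obtained by combining a Slepian-Wolf code with a nearly uniform hash value. In \cite{SCP}, a likelihood encoder is analyzed by soft covering. The closest argument to ours is that of \cite{YAG}, where Jensen's inequality is applied to a stochastic encoder and a stochastic decoder. It is written for unstructured codebooks, although its Gelfand-Pinsker computation uses only pairwise independence.

In this paper we prove both theorems of \cite{SP} from one lemma. The encoder picks, in a prescribed coset, the word with the largest probability of success. The inequality $M^2\ge 2M\theta-\theta^2$ bounds this largest probability in terms of the success probability of an i.i.d.\ word that ignores the code. As a result, we never study the distribution of the selected word or its dependence on the other codewords. No large deviation estimate, Markov lemma, total variation approximation or stochastic decoder is needed. Only the auxiliary variable is quantized, so continuity plays no role.

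The ingredients have earlier sources. The use of two hashes comes from \cite{MM,RR,Muramatsu,OSRB}. Selecting a codeword by a conditional probability of success is a known device \cite{Verdu,Tan}. Our inequality is a weighted form of the second moment method \cite{CE}, and the second moment is computed as in the leftover hash lemma \cite{ILL}. The simplification comes from applying this inequality to the success probability of the whole system, decoder included. We also supply the extension omitted in \cite{SP}, which needs an additional argument when the distortion is unbounded.

Section \ref{sec:prelim} fixes the models and the notation. Section \ref{sec:channel} contains the lemma and the channel coding theorem, Section \ref{sec:source} treats source coding, and Section \ref{sec:conclusion} concludes the paper.

\section{Preliminaries}\label{sec:prelim}
\subsubsection{Channel Model}
A memoryless channel is a tuple $(\mathcal{X},\mathcal{Y},\mathcal{S},P_S,W_{Y|XS},w)$. The states are i.i.d.\ with law $P_S$ and are revealed in advance to the encoder, $W_{Y|XS}$ is a transition kernel, and $w:\mathcal{X}\to[0,\infty)$ is the input cost.

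\subsubsection{Source Model}
A memoryless source is a tuple $(\mathcal{X},\mathcal{S},\hat{\mathcal{X}},P_{XS},d)$. The pairs $(X_i,S_i)$ are i.i.d.\ with law $P_{XS}$. The encoder sees $X^n$, the decoder sees $S^n$, and $d:\mathcal{X}\times\hat{\mathcal{X}}\to[0,\infty)$ is the distortion.

\subsubsection{Nested Linear Codes}
Let $p$ be a prime and identify $\Z_p$ with $\{0,\dots,p-1\}$. For $k,l\ge0$, matrices $\Hm\in\Z_p^{l\times n}$, $\Delta\Hm\in\Z_p^{k\times n}$ and a vector $c\in\Z_p^l$ determine an outer code and its bins:
\begin{align*}
\mathds{C}_o&=\{v\in\Z_p^n:\Hm v=c\},\\
\mathds{B}_m&=\{v\in\mathds{C}_o:\Delta\Hm v=m\},\qquad m\in\Z_p^k.
\end{align*}
The nonempty bins are translates of each other, and any one of them serves as the inner code $\mathds{C}_i$.

\subsubsection{Nested Lattice Codes}
For a step size $\gamma>0$, a coset code $\mathds{C}$ is lifted to the shifted lattice
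\begin{align*}
\bar\Lambda(\mathds{C})=\left\{\gamma\left(v-\tfrac{p-1}{2}\right):v\in\Z^n,\ v\bmod p\in\mathds{C}\right\}.
\end{align*}
The pair $(\bar\Lambda(\mathds{C}_i),\bar\Lambda(\mathds{C}_o))$ is a nested lattice code, and its bins are the lifts of the $\mathds{B}_m$. As in \cite{SP}, only points with $v\in\Z_p^n$ are used. We refer to such a point by its label $v$, so $\gamma$ does not appear in the analysis.

In channel coding, the message $m$ is a bin index. The encoder selects $v\in\mathds{B}_m$ and, unless it declares an error, forms its $i$th input from $(s_i,v_i)$. The decoder selects a word of $\mathds{C}_o$ and outputs its bin index. In source coding, the encoder selects $v\in\mathds{C}_o$ and sends its bin index. The decoder selects a word $\hat v$ of that bin and outputs the letters $\hat f(s_i,\hat v_i)$ for some map $\hat f$. This is the architecture of \cite{SP}, and it is what we mean by \emph{using nested lattice codes}.

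\subsubsection{Achievability for Channel Coding}
A pair $(R,W)$ is achievable if, for every $\epsilon>0$ and all large $n$, some deterministic encoder and decoder have rate at least $R-\epsilon$ and average error probability at most $\epsilon$, and satisfy $\frac1n\sum_i w(x_i)<W+\epsilon$ for every message and every state sequence. For $R=\infty$ we mean that all finite rates are achievable.

\subsubsection{Achievability for Source Coding}
A pair $(R,D)$ is achievable if, for every $\epsilon>0$ and all large $n$, some deterministic encoder and decoder have rate at most $R+\epsilon$ and satisfy $P(\frac1n\sum_i d(X_i,\hat X_i)>D+\epsilon)\le\epsilon$.

\subsubsection{Mutual Information}
By definition, $I(U;Y)$ is the supremum of $I(q(U);q'(Y))$ over quantizers $q,q'$ with finitely many values. It equals $D(P_{UY}\|P_U\times P_Y)$, and the supremum is unchanged if the cells are restricted to algebras that generate the $\sigma$-fields \cite{Pinsker}. We use the chain rule and the data processing inequality freely.

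\subsubsection{Notation}
Logarithms are to base $2$, and $x^+=\max(x,0)$. The levels $W$ and $D$ are finite. The auxiliary alphabet $\mathcal{U}$ is any measurable space. The other alphabets are standard Borel, for example Borel subsets of Euclidean spaces. All maps are measurable.

\section{Channel Coding}\label{sec:channel}
We first prove Theorem III.1 of \cite{SP}, without its continuity assumption on the cost.

\begin{theorem}\label{thm:channel}
Given a channel $(\mathcal{X},\mathcal{Y},\mathcal{S},P_S,W_{Y|XS},w)$, let $(S,U,X,Y)$ have law $P_SP_{U|S}W_{X|US}W_{Y|XS}$, with $\E\{w(X)\}\le W$ and $I(U;S)<\infty$. Put $R=I(U;Y)-I(U;S)$. Then $(R,W)$ is achievable using nested lattice codes whose parameters $p$ and $\gamma$ do not depend on $n$.
\end{theorem}

The condition $I(U;S)<\infty$ only excludes the cases in which $R$ is undefined or equal to $-\infty$.

\subsection{Discrete $U$}\label{sec:discrete}
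We describe the coding step in a form that also covers source coding. Let $(A,V,B,Z)$ be random variables, where $V\in\{0,1,2,\dots\}$ has finite entropy and $Z\ge0$ has finite mean. Let the kernel $\kappa$ give the law of $(B,Z)$ given $(A,V)$. Here $A$ is the observation of the encoder, $V$ is the code letter, $B$ is the observation of the decoder, and $Z$ is the cost or distortion.

Fix $\delta>0$ and primes $p=p(n)$, and set
\begin{align}
r&=\left\lfloor n\,(H(V|A)-2\delta)^+/\log p\right\rfloor,\label{eq:r}\\
t&=\left\lceil n\,(H(V|B)+2\delta)/\log p\right\rceil.\label{eq:t}
\end{align}
Take a matrix over $\Z_p$ with $\max(r,t)$ rows and $n$ columns, and write $\Hm_j$ for its first $j$ rows. Consider the following experiment.
\begin{enumerate}
\item $A^n$ is i.i.d.\ with law $P_A$, and $\sigma$ is uniform on $\Z_p^r$ and independent of $A^n$.
\item The encoder sees $(A^n,\sigma)$ and selects $v\in\Z_p^n$ with $\Hm_rv=\sigma$. If there is no such word, the experiment fails.
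\item The pairs $(B_i,Z_i)$ are drawn independently from $\kappa(\cdot|A_i,v_i)$.
\item The decoder sees $(B^n,\Hm_tv)$ and selects $\hat v\in\Z_p^n$ with $\Hm_t\hat v=\Hm_tv$.
\end{enumerate}
The experiment \emph{succeeds} if $\hat v=v$ and $\frac1n\sum_iZ_i<\E\{Z\}+\delta$.

\begin{lemma}\label{lem:main}
If $nP(V\ge p)\to0$, then there are matrices and deterministic encoders and decoders for which the probability of success tends to one as $n\to\infty$.
\end{lemma}

\begin{proof}
Draw the matrix uniformly at random, independently of $(A^n,\sigma)$. A uniform row is orthogonal to a given nonzero vector with probability $1/p$, so
\begin{align}\label{eq:hash}
P(\Hm_jv=\Hm_jv')=p^{-j}\qquad\text{for }v\ne v'.
\end{align}
Write $P(v|a)=\prod_iP_{V|A}(v_i|a_i)$, and define $P(v|b)$ in the same way from $P_{V|B}$.

The decoder selects the word of its coset that maximizes $P(\cdot|B^n)$. Given the matrix and $A^n$, let $g(v)$ be the probability that steps 3 and 4 end in success when they are run with the word $v$. This is defined for every $v\in\Z_p^n$ and does not involve $\sigma$. The encoder selects the word of its coset that maximizes $g$. Ties are broken lexicographically. The probability of success is then $\E\{M\}$, where
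\begin{align*}
M=\max\{g(v):\Hm_rv=\sigma\},\qquad\max\emptyset=0.
\end{align*}

\emph{1) Decoding Error for an i.i.d.\ Word:}
Let $(A^n,V^n,B^n,Z^n)$ consist of $n$ independent copies of $(A,V,B,Z)$, independent of the matrix. Put
\begin{align*}
\alpha=2^{-n(H(V|A)-\delta)},\qquad\beta=2^{-n(H(V|B)+\delta)},
\end{align*}
and let $F$ be the event that
\begin{gather*}
V^n\in\Z_p^n,\qquad\tfrac1n\textstyle\sum_iZ_i<\E\{Z\}+\delta,\\
P(V^n|A^n)\le\alpha,\qquad P(V^n|B^n)\ge\beta.
\end{gather*}
The hypothesis on $p$ and the weak law of large numbers give $P(F)\to1$.

Give the decoder $(B^n,\Hm_tV^n)$. On $F$, it can err only if another word $v'$ with $P(v'|B^n)\ge\beta$ has the same syndrome. There are at most $1/\beta$ words with $P(v'|B^n)\ge\beta$. By (\ref{eq:hash}) and (\ref{eq:t}), the probability that $F$ occurs and the decoder errs is at most $p^{-t}/\beta\le2^{-n\delta}$.

For $v\in\Z_p^n$, let $\pi(v)=P(v|A^n)\one_{\{P(v|A^n)\le\alpha\}}$. Then
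\begin{align}\label{eq:first}
\E\Big\{\sum_v\pi(v)g(v)\Big\}\ge P(F)-2^{-n\delta},
\end{align}
because the left side is the probability that $V^n$ lies in $\Z_p^n$, satisfies $P(V^n|A^n)\le\alpha$, and leads to success.

\emph{2) The Best Word of a Coset:}
Define the weight of the encoder's coset by
\begin{align*}
\theta=p^r\sum_{v:\,\Hm_rv=\sigma}\pi(v).
\end{align*}
Since $0\le M\le1$ and $(M-\theta)^2\ge0$,
\begin{align}
M\ge M^2&\ge2M\theta-\theta^2\nonumber\\
&\ge2p^r\sum_{v:\,\Hm_rv=\sigma}\pi(v)g(v)-\theta^2.\label{eq:key}
\end{align}
Averaging over $\sigma$ alone turns the first term of (\ref{eq:key}) into $2\sum_v\pi(v)g(v)$. For the second term, note that a given word lies in the coset with probability $p^{-r}$. By (\ref{eq:hash}), two distinct words both lie in it with probability $p^{-2r}$. Hence
\begin{align*}
\E\{\theta^2|A^n\}&=\Big(\sum_v\pi(v)\Big)^2+(p^r-1)\sum_v\pi(v)^2\\
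&\le1+(p^r-1)\alpha\le1+2^{-n\delta}.
\end{align*}
The last step is trivial if $r=0$, and follows from (\ref{eq:r}) otherwise. Taking expectations in (\ref{eq:key}) and using (\ref{eq:first}), we get
\begin{align*}
\E\{M\}\ge2P(F)-1-3\cdot2^{-n\delta}\longrightarrow1.
\end{align*}
For each $n$, some matrix does at least as well as this average.
\end{proof}

\subsubsection*{The Achievable Rate}
Suppose that $U=V$ takes values in $\Z_p$ for a fixed prime $p$. Since $\E\{w(X)\}\le W$, some letter $x_0$ has $w(x_0)\le W$. If $R\le0$, one message and the constant input $x_0$ suffice. Otherwise let $0<4\delta<R$, and apply Lemma \ref{lem:main} to
\begin{align*}
(A,B,Z)=(S,Y,w(X)),
\end{align*}
where $\kappa$ draws $X$ from $P_{X|SV}$ and then $Y$ from $W_{Y|XS}$. Put $l=t$ and $k=r-t$. Then
\begin{align*}
\frac kn\log p\to H(V|S)-H(V|Y)-4\delta=R-4\delta>0.
\end{align*}
Let $\Hm=\Hm_t$, let $\Delta\Hm$ consist of the other $k$ rows, and split $\sigma=(c,m)$. The encoder now selects a word of $\mathds{B}_m$ for a uniform message $m$. The syndrome given to the decoder is $c$, which is part of the code. On success, $\Delta\Hm\hat v=m$ and the cost is below $W+\delta$.

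To make the input deterministic, write $X_i=\xi(S_i,v_i,T_i)$ with the $T_i$ i.i.d.\ uniform on $[0,1]$. Every kernel into a standard Borel space has such a representation \cite[Lemma 3.22]{Kallenberg}. Fix values of $c$ and $T^n$ for which the success probability is at least its average.

Finally, when the bin is empty or the cost would reach $W+\delta$, let the encoder declare an error and send $(x_0,\dots,x_0)$. Both cases were already failures. The cost constraint now holds for every message and state sequence, and the error probability still tends to zero. Since $\delta$ is arbitrarily small, $(R,W)$ is achievable.

\subsection{Arbitrary $U$}
Let $R'<R$. By the definition of mutual information, some $V=q(U)$ with finitely many values has $I(V;Y)>R'+I(U;S)$. Since $I(V;S)\le I(U;S)$,
\begin{align*}
I(V;Y)-I(V;S)>R'.
\end{align*}
Label the values of $V$ by elements of $\Z_p$ for a large enough prime $p$. The variables $S,X,Y$ have not changed. Thus the expected cost is the same, and $(S,V,X,Y)$ has law $P_{SV}P_{X|SV}W_{Y|XS}$. By Section \ref{sec:discrete}, $(R',W)$ is achievable. This proves Theorem \ref{thm:channel}.\hfill$\square$

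\emph{Remark 1:} If $U$ is real, $q$ can be taken to be a uniform quantizer with step $\gamma=2^{-j}$ and $p$ cells, two of them unbounded, because dyadic intervals generate the Borel sets. The lattice coordinates are then quantized values of $U$, as in \cite{SP}.

\emph{Remark 2:} The same proof covers a cost $w(x,s)$ with $\E\{w(X,S)\}\le W$, provided that some map $x_0(s)$ has $w(x_0(s),s)\le W$ for all $s$. This proviso serves to enforce the constraint for every state sequence.

\section{Source Coding}\label{sec:source}
We now deduce Theorem IV.1 of \cite{SP} from the same lemma, again without a continuity assumption.

\begin{theorem}\label{thm:source}
Given a source $(\mathcal{X},\mathcal{S},\hat{\mathcal{X}},P_{XS},d)$, let $(X,S,U)$ have law $P_{XS}W_{U|X}$ with $I(X;U)<\infty$. Let $f:\mathcal{S}\times\mathcal{U}\to\hat{\mathcal{X}}$ satisfy $\E\{d(X,f(S,U))\}\le D$, and put $R=I(X;U)-I(S;U)$. Then $(R,D)$ is achievable using nested lattice codes, with $p$ allowed to depend on $n$. If
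\begin{align}\label{eq:ref}
\E\{d(X,\hat x_0)\}<\infty\quad\text{for some }\hat x_0\in\hat{\mathcal{X}},
\end{align}
then $p$ can be chosen independently of $n$.
\end{theorem}

The condition $I(X;U)<\infty$ says exactly that $R$ is a real number. The Markov chain $U-X-S$ gives $R=I(X;U|S)$.

\subsection{Discrete $U$}\label{sec:sdiscrete}
Suppose that $U=V$ takes values in $\{0,1,2,\dots\}$ and that $\E\{\log(1+V)\}<\infty$. The numbers $1/((j+1)(j+2))$, $j\ge0$, sum to one, so Gibbs' inequality gives
\begin{align}\label{eq:gibbs}
H(V)\le\E\{\log((V+1)(V+2))\}<\infty.
\end{align}
Fix $\delta>0$. If $V$ is bounded, let $p$ be a fixed prime above its range. Otherwise, take a prime with $2^{n\delta}<p\le2^{n\delta+1}$, which exists by Bertrand's postulate. In that case
\begin{align*}
nP(V\ge p)\le nP(\log(1+V)>n\delta)\to0,
\end{align*}
because $\log(1+V)$ is integrable.

\subsubsection*{The Achievable Rate}
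Apply Lemma \ref{lem:main} to
\begin{align*}
(A,B,Z)=(X,S,d(X,f(S,V))),
\end{align*}
where $\kappa$ draws $S$ from $P_{S|X}$. This draw ignores $v$, so in the experiment $(X^n,S^n)$ has exactly the law of the source.

Since $H(V|X)=H(V|X,S)\le H(V|S)$, we now have $t>r$. Put $l=r$ and $k=t-r$. Let $\Hm=\Hm_r$, and let $\Delta\Hm$ consist of the other $k$ rows. Fix a value $c$ of $\sigma$ for which the success probability is at least its average.

The encoder selects $v\in\mathds{C}_o$ and sends $m=\Delta\Hm v$. The decoder then knows $\Hm_tv=(c,m)$. It selects $\hat v\in\mathds{B}_m$ and outputs the letters $f(S_i,\hat v_i)$. On success, the distortion is below $D+\delta$. By (\ref{eq:r}) and (\ref{eq:t}), for large $n$,
\begin{align*}
\frac kn\log p&\le H(V|S)-H(V|X)+4\delta+\frac{2\log p}{n}\\
&\le R+7\delta.
\end{align*}
Hence $(R,D)$ is achievable.

\subsection{Arbitrary $U$}
Quantizing $U$ changes the reconstruction, and a rare large change can make the expected distortion infinite. We therefore let the encoder use an escape symbol whenever the quantized value is poor. This gives the following single-letter statement.

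\begin{lemma}\label{lem:quant}
Under the hypotheses of Theorem \ref{thm:source}, for every $\delta>0$ there are a function $V$ of $(X,U)$ with values in $\{0,1,2,\dots\}$ and a map $\hat f$ such that $\E\{\log(1+V)\}<\infty$ and
\begin{align*}
I(X;V|S)\le R+\delta,\qquad\E\{d(X,\hat f(S,V))\}\le D+2\delta.
\end{align*}
If (\ref{eq:ref}) holds, $V$ can be taken to be bounded.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Since $V$ is a function of $(X,U)$, the Markov chain $V-X-S$ holds. Section \ref{sec:sdiscrete}, applied to $V$ and $\hat f$, shows that $(R+\delta,D+2\delta)$ is achievable, with a fixed prime when (\ref{eq:ref}) holds. As $\delta$ is arbitrary, this proves Theorem \ref{thm:source}.\hfill$\square$

\emph{Remark 3:} Without (\ref{eq:ref}), a fixed prime may not suffice for this architecture. Let $X$ be Cauchy, $S$ constant, $d$ the squared error and $f(S,U)=U=\lfloor X\rfloor$. Then $I(X;U)<\infty$ and we may take $D=1$. The decoder has at most $p$ reconstruction letters, so one of the intervals $[2jn,(2j+1)n]$, $1\le j\le p+1$, is at distance at least $n/2$ from all of them. This interval has probability at least $\eta/n$, where $\eta>0$ depends only on $p$. With probability at least $1-e^{-\eta}$, it contains a source sample, and the distortion is then at least $n/4$.

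\section{Conclusion}\label{sec:conclusion}
One estimate for the best word of a random coset shows that nested lattice codes achieve the rates in Theorems \ref{thm:channel} and \ref{thm:source}. The encoder can satisfy about $nH(V|A)$ bits of parity checks, and the decoder needs about $nH(V|B)$ bits of them. A surplus carries a message over the channel, and a deficit is the rate spent on describing the source.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:quant}}
Define
\begin{align*}
\rho(x,u)=\int d(x,f(s,u))\,P_{S|X}(ds|x)\in[0,\infty].
\end{align*}
By the Markov chain $U-X-S$, every $\mathcal{U}$-valued function $U'$ of $(X,U)$ has $\E\{d(X,f(S,U'))\}=\E\{\rho(X,U')\}$. In particular, $\E\{\rho(X,U)\}\le D$.

\emph{1) The Quantizer:}
Let $h=e^{-\rho}$. Linear combinations of indicators of rectangles are dense in $L^1(P_X\times P_U)$. So for each $N\ge1$ there are a quantizer $q:\mathcal{U}\to\{0,\dots,L-1\}$ and a function $h'$ such that
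\begin{align*}
\iint|h(x,u)-h'(x,q(u))|\,P_X(dx)P_U(du)\le\frac1N.
\end{align*}
In the $j$th cell, choose a point $u_j$ at which the inner integral is at most its average over that cell. For a null cell choose any point. The triangle inequality gives
\begin{align*}
\iint|h(x,u)-h(x,u_{q(u)})|\,P_X(dx)P_U(du)\le\frac2N.
\end{align*}
As $N\to\infty$, this integrand tends to zero in probability under $P_X\times P_U$. It does so under $P_{XU}$ too, since $I(X;U)<\infty$ implies $P_{XU}\ll P_X\times P_U$. On the event
\begin{align*}
E_N=\{\rho(X,u_{q(U)})>\rho(X,U)+\delta\},
\end{align*}
the integrand is at least $(1-e^{-\delta})h(X,U)$, which is almost surely positive and does not depend on $N$. Therefore $P(E_N)\to0$.

\emph{2) The Escape Symbols:}
We find points $\tilde u_1,\tilde u_2,\dots$ and a positive integer $K=K(X)$, not depending on $N$, such that
\begin{align}\label{eq:escape}
\E\{\log K\}<\infty,\qquad\E\{\rho(X,\tilde u_K)\}<\infty.
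\end{align}
If (\ref{eq:ref}) holds, adjoin to $\mathcal{U}$ a point at which $f\equiv\hat x_0$, let every $\tilde u_j$ be this point, and take $K=1$.

In general we use the index of the first acceptable sample, an idea familiar from channel simulation \cite{HJMR,LE}. Let
\begin{align*}
G_x=\Big\{u:\rho(x,u)\le2\int\rho(x,u')\,W_{U|X}(du'|x)\Big\}.
\end{align*}
Markov's inequality gives $W_{U|X}(G_x|x)\ge\frac12$. By data processing applied to the indicator of $G_x$,
\begin{align*}
D(W_{U|X}(\cdot|x)\|P_U)\ge\frac12\log\frac1{P_U(G_x)}-1.
\end{align*}
Draw the $\tilde u_j$ i.i.d.\ from $P_U$, independently of $X$, and let $K(x)$ be the least $j$ with $\tilde u_j\in G_x$. It is geometric with mean $1/P_U(G_x)$, so Jensen's inequality gives
\begin{align*}
\E\{\log K\}\le\E\Big\{\log\frac1{P_U(G_X)}\Big\}\le2I(X;U)+2.
\end{align*}
Fix a sequence for which $\E\{\log K(X)\}$ is finite, and set $K=1$ on the null set where no index exists. Almost surely $\tilde u_K\in G_X$, so $\E\{\rho(X,\tilde u_K)\}\le2D$. This proves (\ref{eq:escape}).

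\emph{3) The Variable $V$:}
Put $u_{L-1+j}=\tilde u_j$ for $j\ge1$, and $\hat f(s,v)=f(s,u_v)$. Define
\begin{align*}
V=\begin{cases}L-1+K&\text{on }E_N,\\ q(U)&\text{otherwise.}\end{cases}
\end{align*}
Then $\E\{\log(1+V)\}<\infty$, and $V$ is bounded if (\ref{eq:ref}) holds. The distortion satisfies
\begin{align*}
\E\{\rho(X,u_V)\}\le D+\delta+\E\{\one_{E_N}\rho(X,\tilde u_K)\}.
\end{align*}
Since $V$ is a function of $U$ and $J=K\one_{E_N}$,
\begin{align*}
I(X;V|S)\le I(X;U,J|S)\le R+H(J).
\end{align*}
Applying (\ref{eq:gibbs}) to the law of $K$ given $E_N$, we get
\begin{align*}
H(J)\le H(\one_{E_N})+\E\{\one_{E_N}\log((K+1)(K+2))\}.
\end{align*}
Because $P(E_N)\to0$, (\ref{eq:escape}) shows that $\E\{\one_{E_N}\rho(X,\tilde u_K)\}$ and $H(J)$ both tend to zero. Choosing $N$ so that both are at most $\delta$ proves the lemma.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{ZSE} R.~Zamir, S.~Shamai, and U.~Erez, ``Nested linear/lattice codes for structured multiterminal binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.
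\bibitem{GP} S.~I. Gelfand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, 1980.
\bibitem{WZ} A.~D. Wyner and J.~Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.
\bibitem{Wyner} A.~D. Wyner, ``The rate-distortion function for source coding with side information at the decoder II: General sources,'' \emph{Inf. Control}, vol.~38, 1978.
\bibitem{SP} A.~G. Sahebi and S.~S. Pradhan, ``Nested lattice codes for arbitrary continuous sources and channels,'' arXiv:1202.0864, 2012.
\bibitem{PP} A.~Padakandla and S.~S. Pradhan, ``Achievable rate region based on coset codes for multiple access channel with states,'' arXiv:1301.5655, 2013.
\bibitem{MM} J.~Muramatsu and S.~Miyake, ``Hash property and coding theorems for sparse matrices and maximum-likelihood coding,'' arXiv:0801.3878, 2008.
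\bibitem{ShP} F.~Shirani and S.~S. Pradhan, ``Lattices from linear codes: Source and channel networks,'' arXiv:2202.11238, 2022.
\bibitem{RR} J.~M. Renes and R.~Renner, ``Noisy channel coding via privacy amplification and information reconciliation,'' arXiv:1012.4814, 2010.
\bibitem{Muramatsu} J.~Muramatsu, ``Channel coding and lossy source coding using a constrained random number generator,'' arXiv:1302.0951, 2013.
\bibitem{OSRB} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{SCP} E.~C. Song, P.~Cuff, and H.~V. Poor, ``The likelihood encoder for lossy compression,'' arXiv:1408.4522, 2014.
\bibitem{YAG} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' arXiv:1303.0696, 2013.
\bibitem{Verdu} S.~Verd\'u, ``Non-asymptotic achievability bounds in multiuser information theory,'' in \emph{Proc. Allerton Conf.}, 2012.
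\bibitem{Tan} V.~Y.~F. Tan, ``A formula for the capacity of the general Gel'fand-Pinsker channel,'' arXiv:1210.1091, 2012.
\bibitem{CE} K.~L. Chung and P.~Erd\H{o}s, ``On the application of the Borel-Cantelli lemma,'' \emph{Trans. Amer. Math. Soc.}, vol.~72, 1952.
\bibitem{ILL} R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``Pseudo-random generation from one-way functions,'' in \emph{Proc. ACM STOC}, 1989.
\bibitem{Pinsker} M.~S. Pinsker, \emph{Information and Information Stability of Random Variables and Processes}. Holden-Day, 1964.
\bibitem{Kallenberg} O.~Kallenberg, \emph{Foundations of Modern Probability}, 2nd~ed. Springer, 2002.
\bibitem{HJMR} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan, ``The communication complexity of correlation,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{LE} C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' arXiv:1701.02827, 2017.
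\end{thebibliography}
\end{document}
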